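# Lazy Bundle EXTRA: Decentralized Convex Optimization with Single-Agent Oracle Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bundle EXTRA stores past gradients, yet every agent still evaluates a new one at every iteration. We show that the stored information can replace almost all of these evaluations. We give a deterministic rule that answers arbitrarily many adaptively chosen proximal queries, for a convex $G$-Lipschitz function of $r$ variables, with $O(r\log(2+GR/\varepsilon))$ subgradient calls in total. The answers need not be individually accurate. They satisfy the averaged inequality of exact proximal steps up to $\varepsilon$, for all comparison points in a ball of radius $R$.

We insert this rule into EXTRA on a fixed undirected network with known problem constants. The resulting method has the optimal order of communication for Lipschitz convex problems and for smooth strongly convex problems. Every agent's number of oracle calls is within a constant factor of the classical bounds for minimizing its own function alone. Local arithmetic, which includes computing centroids, is assumed exact and is not counted.

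## I. INTRODUCTION

A decentralized method spends two resources: exchanges between neighbors and calls to the local gradient oracles. EXTRA [2] uses one of each per iteration. Liu, Zheng, Li, Xu and Wu [1] replace its linearization by a bundle model built from earlier oracle answers (see also [4]). Their experiments show a clear gain. Their theory gives an $O(1/k)$ residual bound under a step-size restriction, still with one call per iteration. They leave refined surrogates and an adaptive choice of the number of cuts as future work. This raises the question of how many oracle calls an agent needs if it makes full use of its history.

The best known dimension-free methods behave as follows. Let $\chi$ be the inverse spectral gap of the network.

- For Lipschitz objectives, order $\sqrt\chi/\varepsilon$ exchanges are optimal [6]. The methods attaining this bound use order $\varepsilon^{-2}$ calls per agent [6], [7].
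- For smooth strongly convex objectives with condition number $\kappa$, order $\sqrt{\kappa\chi}\log(1/\varepsilon)$ exchanges are optimal [5]. They can be combined with order $\sqrt\kappa\log(1/\varepsilon)$ calls per agent [8], [9]. With a central server, GradSkip [10] lets well-conditioned agents make fewer calls.

An agent working alone can do much better. If its function depends on $r_i$ linear forms, the center-of-gravity method needs only $O(r_i\log(1/\varepsilon))$ calls [11]. Using that method for each proximal step pays this price at every iteration. Using it for the whole problem replaces $r_i$ by the ambient dimension and requires a global aggregation after every call.

The closest result is due to Dong, Jiang, Lee, Padmanabhan and Ye [12]. When $f_i$ depends on $r_i$ coordinates, their centralized method makes $O(\bar r\log(\bar r/\varepsilon))$ calls in total, where $\bar r=\sum_i r_i$. They suggest viewing this as roughly $r_i$ calls per function, but their theorem bounds the sum. Ghadiri et al. [13] adapt the approach to bound the total number of communicated bits.

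We obtain the single-agent bound for every agent at once, without increasing the order of communication. Our contributions are:

1. We give a local rule that stands in for any number of proximal steps, in an averaged sense and for bounded comparison points. Its number of calls does not depend on the number of queries, their size or the step-sizes (Theorem 1).
2. For convex objectives with a known bound on a minimizer, the resulting method attains an $O(1/K)$ ergodic bound for every step-size. Agent $i$ makes $O(r_i\log K)$ calls in $K$ iterations (Theorem 2).
3. With parameters tuned to known problem constants, we obtain the following bounds simultaneously (Corollary 1 and Theorem 3).

| Objectives | Exchanges | Oracle calls of each agent $i$ |
|---|---|---|
| convex, $G_i$-Lipschitz | $O(\sqrt\chi\,GR/\varepsilon)$ | $O\big(\min\{r_i\log(2+\tfrac{G_iR}{\varepsilon}),\ 1+(\tfrac{G_iR}{\varepsilon})^2\}\big)$ |
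| $\mu$-strongly convex, $L_i$-smooth | $O(\sqrt{\kappa\chi}\log\tfrac1\varepsilon)$ | $O\big(\min\{r_i\log\tfrac{\kappa_i}{\varepsilon},\ \sqrt{\kappa_i}\log\tfrac1\varepsilon\}\big)$ |

Here $R$ bounds the norm of a minimizer, $G^2=\frac1n\sum_iG_i^2$, $\kappa_i=L_i/\mu$ and $\kappa=\max_i\kappa_i$. The last column involves neither the network nor the other agents' constants. The first term of each minimum is the main contribution. The second adapts gradient sliding [7], [9] so that each agent can choose its own rule.

Section II recalls the problem and bundle EXTRA. Section III develops the algorithm, Section IV states its guarantees, and Section V concludes. The longer proofs are in the Appendix.

**Notations and definitions.** Bold letters denote $n\times d$ matrices whose $i$th row belongs to agent $i$. Norms are Euclidean or Frobenius, and $\|\mathbf x\|_A^2=\langle\mathbf x,A\mathbf x\rangle$. We write $A^\dagger$ for the pseudoinverse, $B$ for the closed unit ball of $\mathbb R^r$, and $\Pi_B$ for the projection onto $B$. A function is $L$-smooth if its gradient is $L$-Lipschitz. An *oracle call* returns one subgradient of $f_i$ at a point chosen by agent $i$. In an *exchange*, each agent sends one vector of $\mathbb R^d$ to its neighbors.

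## II. CONSENSUS OPTIMIZATION AND BUNDLE EXTRA

### A. Consensus optimization

The $n$ agents solve
$$\operatorname*{minimize}_{x\in\mathbb R^d}\quad F(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

**Assumption 1.** For some $\mu\ge0$, $f_i(x)=\phi_i(P_ix)+\frac\mu2\|x\|^2$. Here $\phi_i:\mathbb R^{r_i}\to\mathbb R$ is convex, $r_i\ge1$, and $P_i$ has orthonormal rows and is known to agent $i$.

The choice $P_i=I$ covers every finite convex or $\mu$-strongly convex function. For a loss of linear predictions, $r_i$ can be taken to be at most the number of local samples. The experiment in [1] has $r_i=6$ and $d=100$.

**Assumption 2.** Problem (1) has a solution $x^\star$ with $\|x^\star\|\le R$, where $R>0$ is known.

**Assumption 3.** The network is fixed, undirected and connected. The symmetric matrix $\tilde W$ has $\tilde w_{ij}=0$ for distinct non-neighbors, and
$$0\prec\tilde W\preceq I,\qquad \operatorname{Null}(I-\tilde W)=\operatorname{span}(\mathbf 1).$$

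Let $\chi=\lambda_{\max}((I-\tilde W)^\dagger)$, $f(\mathbf x)=\sum_if_i(x_i)$ and $\mathbf x^\star=\mathbf 1(x^\star)^T$. Let $\mathcal Q$ be the space of matrices $\mathbf q$ with $\sum_iq_i=0$.

### B. Bundle EXTRA

Starting from $\mathbf x^0$ and $\mathbf q^0\in\mathcal Q$, iteration $k$ of [1] is
$$\mathbf c^k=\tilde W\mathbf x^{k-1}-\alpha\mathbf q^{k-1},\tag{2}$$
$$x_i^k=\arg\min_x\Big\{\tilde f_i^k(x)+\frac1{2\alpha}\|x-c_i^k\|^2\Big\},\tag{3}$$
$$\mathbf q^k=\mathbf q^{k-1}+\frac1\alpha(I-\tilde W)\mathbf x^k.\tag{4}$$
Taking the surrogate $\tilde f_i^k$ to be the linearization at $x_i^{k-1}$ gives EXTRA. Taking $\tilde f_i^k=f_i$ gives the fully proximal form of the method (compare [3]).

We call $x_i^k$ the *reply* to the center $c_i^k$, and we set $\mathbf g^k=(\mathbf c^k-\mathbf x^k)/\alpha$. The network part of the usual analysis does not depend on how the replies are chosen.

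**Lemma 1.** Suppose Assumption 3 holds, and let (2) and (4) be run with arbitrary replies. For $\mathbf q\in\mathcal Q$, define
$$V_k(\mathbf q)=\frac1{2\alpha}\|\mathbf x^k-\mathbf x^\star\|_{\tilde W}^2+\frac\alpha2\|\mathbf q^k-\mathbf q\|^2_{(I-\tilde W)^\dagger}.$$
Then
$$\mathbf g^k+\mathbf q^k=\tfrac1\alpha\tilde W(\mathbf x^{k-1}-\mathbf x^k),\tag{5}$$
$$\langle\mathbf g^k+\mathbf q,\mathbf x^k-\mathbf x^\star\rangle\le V_{k-1}(\mathbf q)-V_k(\mathbf q).\tag{6}$$

*Proof.* Equation (5) follows by substitution. Since $\mathbf q^k-\mathbf q\in\mathcal Q$, equations (4) and (5) show that the left side of (6) equals
$$\tfrac1\alpha\langle\mathbf x^{k-1}-\mathbf x^k,\tilde W(\mathbf x^k-\mathbf x^\star)\rangle+\alpha\langle\mathbf q^{k-1}-\mathbf q^k,(I-\tilde W)^\dagger(\mathbf q^k-\mathbf q)\rangle.$$
Apply $2\langle a-b,b-c\rangle\le\|a-c\|^2-\|b-c\|^2$ to each term. ∎

## III. ALGORITHM DEVELOPMENT

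Exact proximal replies have $g_i^k\in\partial f_i(x_i^k)$. For positive weights with $\sum_kw_k=1$ and $\bar x_i=\sum_kw_kx_i^k$, they therefore satisfy
$$f_i(\bar x_i)-f_i(x)\le\sum_kw_k\langle g_i^k,x_i^k-x\rangle.\tag{7}$$
Inequalities (6) and (7) already give an ergodic rate, so we design the replies to preserve (7) approximately. We drop the requirement of [1] that $\tilde f_i^k$ lie between the latest linearization and $f_i$, since forming that linearization takes a call at every iteration.

### A. The centroid rule

We first describe the rule in normalized coordinates. At step $k=1,\dots,K$ it receives a center $b^k\in\mathbb R^r$, a step-size $\gamma_k>0$ and a weight $w_k>0$, with $\sum_kw_k=1$. These data may depend on earlier replies. The rule returns $y^k\in B$ and $h^k=(b^k-y^k)/\gamma_k$.

For $M\ge1$, an *$M$-oracle* maps any $(\bar u,\bar v)\in B\times B$ to a pair $(a,p)$ with
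$$\|a\|,\|p\|\le M,\qquad\langle a-\bar u,p-\bar v\rangle\le0.\tag{8}$$
The basic example is $a=\bar u$ and $p\in\partial\psi(\bar u)$, for a convex 1-Lipschitz function $\psi$.

To a pair $(y,h)$ we attach an affine function of $z=(u,v,s)\in\mathbb R^{2r+1}$:
$$\theta_{y,h}(z)=\langle y-u,h\rangle-\langle y,v\rangle+s=\langle y-u,h-v\rangle+s-\langle u,v\rangle.\tag{9}$$
If $h\in\partial\psi(y)$, then $\theta_{y,h}\ge0$ on the set $\{s\ge\psi(u)+\psi^*(v)\}$, where $\psi^*$ is the convex conjugate. Each oracle answer thus gives a cut for this set.

The rule stores a convex body $C$ defined by these cuts. It also stores an affine function $\Theta$ that accumulates the functions (9) of its own replies, and it keeps $\Theta$ positive on $C$. With $m=2r+2$, define
$$Z(C,\Theta)=\int_C\Theta(z)^{-m}dz,\qquad\bar z(C,\Theta)=\frac{\int_Cz\,\Theta(z)^{-m-1}dz}{\int_C\Theta(z)^{-m-1}dz},$$
where $\Theta^{-m}=+\infty$ wherever $\Theta\le0$. For a tolerance $\delta\in(0,1]$, let
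$$S=3M^2,\qquad N=\big\lceil5(r+1)\ln(18M^2/\delta)\big\rceil.\tag{10}$$

**Algorithm 1: Centroid rule**

*Initialization.* Set $C=B\times B\times[-S,2S]$ and $\Theta\equiv\delta$.

*Step $k$.* Set $h(y)=(b^k-y)/\gamma_k$ and $\rho=w_k$.

1. While $\rho>0$ and fewer than $N$ calls have been made since initialization:
   - Choose $(t,y)\in[0,\rho]\times B$ minimizing $Z(C,\Theta+t\theta_{y,h(y)})$.
   - Record the *piece* $(t,y)$. Set $\Theta\leftarrow\Theta+t\theta_{y,h(y)}$ and $\rho\leftarrow\rho-t$.
   - If $\rho>0$, compute $(\bar u,\bar v,\bar s)=\bar z(C,\Theta)$. Call the oracle at $(\bar u,\bar v)$ to get $(a,p)$, and set $C\leftarrow C\cap\{\theta_{a,p}\ge0\}$.
2. If $\rho>0$, record the piece $(\rho,\Pi_B(b^k))$.
3. Return $y^k=w_k^{-1}\sum ty$, summed over the pieces of this step, and $h^k=h(y^k)$.

The rule moves as long as moving decreases $Z$, and it asks for a cut only when it is stuck.

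A piece with $t>0$ chosen in line 1 is a surrogate step of the form (3). Its optimality condition says that $y$ minimizes
$$\langle\bar v,y\rangle+\tfrac1{2\gamma_k}\|y-\bar u\|^2+\tfrac1{2\gamma_k}\|y-b^k\|^2$$
over $B$, where $(\bar u,\bar v)$ comes from the updated centroid. The centroid thus acts as a virtual point and gradient.

### B. Candidates for the local reply

Each agent uses one of the following three rules. We omit the index $i$.

**1) Lipschitz centroid reply.** Suppose $\mu=0$ and the subgradients of $f$ have norm at most $G>0$ on $\{\|x\|\le2R\}$. Let $\psi(y)=\phi(2Ry)/(2RG)$. Run Algorithm 1 with the 1-oracle $a=\bar u$, $p\in\partial\psi(\bar u)$, and with
$$b^k=\frac{Pc^k}{2R},\qquad\gamma_k=\frac{\alpha G}{2R}.$$
Reply with $x^k=c^k-\alpha GP^Th^k$.

**2) Smooth centroid reply.** Suppose $f$ is $L$-smooth. Use one call to find $\eta=\nabla\phi(0)$, and let
$$A(e)=\frac{\nabla\phi(2Re)-\eta}{2RL}.$$
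Run Algorithm 1 with $M=2$, with the oracle $(a,p)=(e-A(e),A(e))$ at $e=\bar u+\bar v$, and with
$$b^k=\frac{Pc^k-\alpha\eta}{2R(1+\alpha\mu)},\qquad\gamma_k=1+\frac{\alpha L}{1+\alpha\mu}.$$
Reply with $x^k=\big(c^k-\alpha P^T(\eta+2RLh^k)\big)/(1+\alpha\mu)$. Condition (8) is checked in Appendix B.

**3) Sliding reply.** Fix $\beta>0$ and a number of calls $N_s$. Lay the iterations on $[0,1]$ as consecutive intervals of lengths $w_k$. Also divide $[0,1]$ into blocks $(\tau_{j-1},\tau_j]$, where $\tau_j=(j/N_s)^2$, and let $\ell_j=\tau_j-\tau_{j-1}$.

The rule builds a piecewise constant path $x(t)$. Let $\xi_j$ be its mean on block $j$, and let $\xi_0=x^0$. At the start of block $j$, obtain $p_j\in\partial f(\zeta_j)$ at
$$\zeta_j=\frac1{\tau_j}\Big(\int_0^{\tau_{j-1}}x(t)\,dt+\ell_j\xi_{j-1}\Big).$$
During block $j$, define $x(t)$ by (3), with the current center and the surrogate $\langle p_j,x\rangle+\frac\beta{2\ell_j}\|x-\xi_{j-1}\|^2$. Reply with the mean of $x(t)$ over the interval of iteration $k$.

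**Algorithm 2: Lazy bundle EXTRA**

Set $\mathbf x^0=\mathbf q^0=\mathbf 0$. For $k=1,2,\dots$, each agent $i$:

1. computes $c_i^k$ by (2);
2. computes $x_i^k$ by its reply rule, calling its oracle only when the rule asks for it;
3. sends $x_i^k$ to its neighbors and updates $q_i^k$ by (4).

**Remark 1.** The ingredients of Algorithm 1 have earlier sources. The lifting (9) is the one behind the Fitzpatrick function [14]. Keeping an accumulated payoff in a dual cone is Blackwell approachability [15], [16]. The integral $Z$ is, up to a constant factor, the characteristic function of a cone [17]. Centroid cuts are classical [11], and [12] combines them with barriers and selective querying. The new point is that one local potential controls both the quality of the replies and the number of cuts, whatever centers arrive.

## IV. CONVERGENCE ANALYSIS

**Theorem 1.** For every $M$-oracle and every input sequence, Algorithm 1 is well defined and makes at most $N$ calls, with $N$ given by (10). Let $z=(u,v,s)$ satisfy $\|u\|\le\frac12$, $\|v\|\le1$ and $-1\le s\le3$. If $\theta_{a,p}(z)\ge0$ for every returned pair $(a,p)$, then
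$$\sum_{k=1}^Kw_k\,\theta_{y^k,h^k}(z)\ge-\delta.\tag{11}$$

*Proof.* See Appendix A. ∎

The theorem is not specific to EXTRA or to gradients. For a monotone map $A:B\to B$, take $(a,p)=(\bar u,A(\bar u))$ and $z=(u,A(u),\langle u,A(u)\rangle)$. Then (11) becomes
$$\sum_kw_k\langle y^k-u,h^k-A(u)\rangle\ge-\delta\qquad\text{for all }\|u\|\le\tfrac12.$$
Up to $\delta$, this is the averaged inequality satisfied by exact resolvent steps.

**Lemma 2.** Let Assumptions 1 and 2 hold, and omit the index $i$. For every sequence of centers, with $\bar x=\sum_kw_kx^k$, the following hold.

(a) The Lipschitz centroid reply satisfies, for all $\|x\|\le R$,
$$f(\bar x)-f(x)\le\sum_kw_k\langle g^k,x^k-x\rangle+2GR\delta.$$

(b) With $g^\star=\nabla f(x^\star)$, the smooth centroid reply satisfies
$$\sum_kw_k\Big(\frac\mu2\|x^k-x^\star\|^2+\frac1{4L}\|g^k-g^\star\|^2-\langle g^k-g^\star,x^k-x^\star\rangle\Big)\le4LR^2\delta.$$

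(c) The sliding reply satisfies, for all $x$,
$$f(\bar x)-f(x)\le\sum_kw_k\langle g^k,x^k-x\rangle+\frac\beta2\|x-x^0\|^2+\nu.$$
Here $\nu=4G^2/(\beta N_s)$ if $f$ is $G$-Lipschitz on $\mathbb R^d$. If $f$ is $L$-smooth and $N_s^2\ge4L/\beta$, then $\nu=0$.

*Proof.* See Appendix B. ∎

**Theorem 2.** Let Assumptions 1–3 hold with $\mu=0$. Let $G_i>0$ bound the subgradient norms of $f_i$ on $\{\|x\|\le2R\}$. Fix any $\alpha>0$, $\varepsilon>0$ and $K\ge1$, and take $w_k=1/K$. Each agent uses one of the following:

- the Lipschitz centroid reply with $\delta=\min\{1,\varepsilon/(2G_iR)\}$, which makes $O(r_i\log(2+G_iR/\varepsilon))$ calls;
- if $f_i$ is $G_i$-Lipschitz on $\mathbb R^d$, the sliding reply with $\beta=\varepsilon/R^2$, making $N_s=\lceil8G_i^2R^2/\varepsilon^2\rceil$ calls.

Then $\bar{\mathbf x}=\frac1K\sum_{k=1}^K\mathbf x^k$ satisfies, for all $\mathbf q\in\mathcal Q$,
$$f(\bar{\mathbf x})-f(\mathbf x^\star)+\langle\mathbf q,\bar{\mathbf x}\rangle\le\frac1K\Big(\frac{nR^2}{2\alpha}+\frac\alpha2\|\mathbf q\|^2_{(I-\tilde W)^\dagger}\Big)+n\varepsilon.\tag{12}$$

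*Proof.* By Lemma 2(a) or (c), every agent satisfies (7) at $x=x^\star$ with additive error at most $\varepsilon$. Sum over the agents and add $\langle\mathbf q,\bar{\mathbf x}\rangle=\langle\mathbf q,\bar{\mathbf x}-\mathbf x^\star\rangle$ to both sides. Then telescope (6). ∎

To compare with [1], suppose that the $f_i$ are $L$-smooth, and put $\mathbf q^\star=-\nabla f(\mathbf x^\star)$. Take $\mathbf q=\mathbf q^\star+(I-\tilde W)\bar{\mathbf x}/\alpha$ in (12) and use [20, Theorem 2.1.5]. For $K\ge2$ this gives
$$\frac1\alpha\|\bar{\mathbf x}\|_{I-\tilde W}^2+\frac1L\|\nabla f(\bar{\mathbf x})+\mathbf q^\star\|^2\le\frac1K\Big(\frac{nR^2}\alpha+2\alpha\|\mathbf q^\star\|^2_{(I-\tilde W)^\dagger}\Big)+2n\varepsilon.$$
With $\varepsilon=1/K$, the KKT residual of [1] is therefore $O(1/K)$ at the averaged iterate, for every step-size. Agent $i$ makes $O(r_i\log K)$ calls instead of $K$.

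**Corollary 1.** In Theorem 2, suppose that each $f_i$ is $G_i$-Lipschitz on $\mathbb R^d$. Let $G^2=\frac1n\sum_iG_i^2$, $\alpha=R/(2G\sqrt\chi)$ and $K=\lceil2\sqrt\chi\,GR/\varepsilon\rceil$. After $K$ exchanges,
$$\frac1n\sum_{j=1}^nF(\bar x_j)-F(x^\star)\le2\varepsilon.$$
Choosing the cheaper rule, agent $i$ makes
$$O\big(\min\{r_i\log(2+G_iR/\varepsilon),\ 1+(G_iR/\varepsilon)^2\}\big)$$
calls.

*Proof.* Let $\hat x=\frac1n\sum_j\bar x_j$ and $\mathbf d=\bar{\mathbf x}-\mathbf 1\hat x^T$. Choose $\mathbf q=2G\sqrt n\,\mathbf d/\|\mathbf d\|$, or $\mathbf q=\mathbf 0$ if $\mathbf d=\mathbf 0$. Lipschitz continuity and the Cauchy–Schwarz inequality give
$$\frac1n\sum_jF(\bar x_j)\le F(\hat x)+\frac{G\|\mathbf d\|}{\sqrt n}\le\frac{f(\bar{\mathbf x})}n+\frac{2G\|\mathbf d\|}{\sqrt n}=\frac{f(\bar{\mathbf x})+\langle\mathbf q,\bar{\mathbf x}\rangle}n.$$
By (12), the error is at most $\frac1K\big(\frac{R^2}{2\alpha}+2\alpha\chi G^2\big)+\varepsilon\le2\varepsilon$. ∎

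For strongly convex problems we restart from averages, a standard device for primal-dual methods [21]. A *stage* consists of $T$ iterations of Algorithm 2. The next stage starts from the averages $(\bar{\mathbf x},\bar{\mathbf q})$ over these iterations. No extra exchange is needed, because each agent has received all of its neighbors' iterates.

**Theorem 3.** Let Assumptions 1–3 hold with $\mu>0$, and let $f_i$ be $L_i$-smooth. Put $L=\max_iL_i$, $\kappa_i=L_i/\mu$ and $\kappa=L/\mu$. Suppose that the known bound $R$ satisfies
$$\|x^\star\|^2+\frac1{n\mu L}\sum_i\|\nabla f_i(x^\star)\|^2\le R^2.\tag{13}$$
For $\varepsilon\in(0,\frac12]$, run stages $j=0,\dots,J-1$ with
$$\alpha=\frac1{\sqrt{\mu L\chi}},\qquad T=\lceil32\sqrt{\kappa\chi}\rceil,\qquad J=\lceil\log_2(2/\varepsilon)\rceil.$$
Each agent uses one of the following:

- a single run of the smooth centroid reply across all stages, with its own constant $L_i$, tolerance $\delta_i=\varepsilon/(128\kappa_i)$, and weight $2^j/((2^J-1)T)$ for each iteration of stage $j$;
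- a new run of the sliding reply in each stage, with weights $1/T$, $\beta=\mu/32$ and $N_s=\lceil\sqrt{128\kappa_i}\rceil$.

Then the average of the last stage satisfies
$$\frac1n\|\bar{\mathbf x}-\mathbf x^\star\|^2\le\varepsilon R^2.$$
The method uses $O(\sqrt{\kappa\chi}\log(1/\varepsilon))$ exchanges. Choosing the cheaper rule, agent $i$ makes
$$O\big(\min\{r_i\log(\kappa_i/\varepsilon),\ \sqrt{\kappa_i}\log(1/\varepsilon)\}\big)$$
calls.

*Proof.* See Appendix C. ∎

**Remark 2 (sharpness).** The numbers of exchanges match the lower bounds of [5], [6]. Those bounds concern span-based methods and are worst case over networks and over objectives of unrestricted dimension and rank.

Minimizing a single convex $G$-Lipschitz function of $r$ variables requires $\Omega(G^2R^2/\varepsilon^2)$ calls when $\varepsilon\gtrsim GR/\sqrt r$. Below that threshold it requires $\Omega(r\log(GR/(\sqrt r\,\varepsilon)))$ calls [11], [19]. The count in Corollary 1 therefore matches the single-agent complexity up to a constant, except for a factor $O(\log r_i)$ when $G_iR/r_i\lesssim\varepsilon\lesssim G_iR/\sqrt{r_i}$.

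Setting the other objectives to zero turns this into a lower bound for agent $i$ inside the network. For $\varepsilon\lesssim G_iR/(n^2r_i)$, no deterministic method improves that agent's worst-case count by more than a constant factor, even with unlimited communication.

**Remark 3 (decomposable optimization).** In the setting of [12], the goal is accuracy $\varepsilon GR$ for a sum of $n$ functions, each $G$-Lipschitz. Corollary 1 gives $O(r_i\log(n/\varepsilon))$ calls to each $f_i$ separately. Summing over $i$ recovers the total bound of [12].

## V. CONCLUSION

A local bundle lets an agent take part in arbitrarily many EXTRA iterations at the oracle cost of one center-of-gravity run. On fixed networks with known constants, this is compatible with optimal-order communication for Lipschitz convex and for smooth strongly convex problems. The number of stored cuts is chosen adaptively and never exceeds (10).

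These are oracle and communication bounds. Different agents may call their oracles in different iterations, so the bounds do not measure the total waiting time of a synchronous implementation. We have not analyzed approximate centroids or tested the method numerically.

## APPENDIX

### A. Proof of Theorem 1

We use four facts. In them, $C\subset\mathbb R^{m-1}$ is a compact convex set with nonempty interior, and $\Theta$ and $\theta$ are affine.

**(F1)** *If $Z(C,\Theta)<\infty$, then $\Theta>0$ on $C$.*

Suppose $\Theta(z_0)\le0$ for some $z_0\in C$, and choose $\Lambda>0$ with $\Theta\le\Lambda$ on $C$. For $\sigma\in(0,1)$, the set $(1-\sigma)z_0+\sigma C\subset C$ has volume $\sigma^{m-1}\operatorname{vol}C$, and $\Theta\le\sigma\Lambda$ on it. Hence $Z\ge\Lambda^{-m}\operatorname{vol}(C)/\sigma$. Letting $\sigma\to0$ gives a contradiction.

**(F2)** *If $Z(C,\Theta)<\infty$ and $\theta(\bar z(C,\Theta))>0$, then $Z(C,\Theta+\sigma\theta)<Z(C,\Theta)$ for all small $\sigma>0$.*

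By (F1), $\Theta$ is bounded away from zero on $C$, so we may differentiate under the integral. The derivative at $\sigma=0$ is $-m\,\theta(\bar z)\int_C\Theta^{-m-1}<0$.

**(F3)** *If $Z(C,\Theta)<\infty$, $\theta$ is nonconstant and $\theta(\bar z(C,\Theta))\le0$, then*
$$Z(C\cap\{\theta\ge0\},\Theta)\le(1-1/e)\,Z(C,\Theta).$$

We use Grünbaum's inequality in the form of [18, Lemma 5.12]: under a log-concave probability density, every closed halfspace containing the mean has mass at least $1/e$.

Consider the convex cone $\{(\lambda,\lambda z):\lambda>0,\ z\in C\}\subset\mathbb R^m$ with density proportional to $e^{-\lambda\Theta(z)}$. The exponent is linear in $(\lambda,\lambda z)$, so this density is log-concave. The volume element is $\lambda^{m-1}d\lambda\,dz$. Integrating out $\lambda$ shows that the cone over $C'\subset C$ has probability $Z(C',\Theta)/Z(C,\Theta)$. It also shows that the mean is a positive multiple of $(1,\bar z)$.

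The halfspace $\{\lambda\theta(z)\le0\}$ therefore contains the mean. Its boundary has mass zero, so (F3) follows.

**(F4)** *For fixed $z$, the map $y\mapsto\theta_{y,h(y)}(z)$ is concave.*

Its quadratic part is $-\|y\|^2/\gamma_k$.

*The rule is well defined.* Let $C_0$ be the initial body and $C^\circ=B\times B\times[S,2S]$. By (8), $\theta_{a,p}\ge s-M^2-2M\ge0$ on $C^\circ$. Thus $C\supset C^\circ$ at all times, and $C$ has nonempty interior.

By Fatou's lemma, the function minimized in line 1 is lower semicontinuous on a compact set, so a minimizer exists. Since $t=0$ is allowed, $Z$ never increases and stays finite. By (F1), $\Theta>0$ on $C$ at all times. The centroid lies in $C$, so $(\bar u,\bar v)\in B\times B$. Each pass through the loop either ends the step or makes one of at most $N$ calls, so every step terminates.

*Each call reduces $Z$ by a constant factor.* Suppose the minimizer $(t,y)$ has $t<\rho$. Let $\Theta^+=\Theta+t\theta_{y,h(y)}$ and $(\bar u,\bar v,\bar s)=\bar z(C,\Theta^+)$. We claim that
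$$\bar s\le\langle\bar u,\bar v\rangle.\tag{14}$$
Otherwise, (9) gives $\theta_{\bar u,h(\bar u)}(\bar z)=\bar s-\langle\bar u,\bar v\rangle>0$. By (F2), there is $\sigma\in(0,\rho-t)$ with
$$Z(C,\Theta^++\sigma\theta_{\bar u,h(\bar u)})<Z(C,\Theta^+).$$
Put $y'=(ty+\sigma\bar u)/(t+\sigma)\in B$. By (F4),
$$(t+\sigma)\theta_{y',h(y')}\ge t\theta_{y,h(y)}+\sigma\theta_{\bar u,h(\bar u)}$$
pointwise. Since $Z$ is nonincreasing in $\Theta$, the feasible pair $(t+\sigma,y')$ is strictly better than $(t,y)$. This contradiction proves (14).

By (8), (9) and (14), the oracle answer satisfies $\theta_{a,p}(\bar z)\le0$. This function is nonconstant because the coefficient of $s$ is 1. By (F3), the cut multiplies $Z$ by at most $1-1/e$.

*Proof of (11).* By (F4), the left side of (11) is at least the sum of $t\theta_{y,h}(z)$ over all recorded pieces, where $h=h(y)$ at the step of the piece. We bound this sum in two cases.

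Suppose first that fewer than $N$ calls are made. Then every piece has been added to $\Theta$, and the sum equals $\Theta(z)-\delta$. The hypotheses place $z$ in the final body $C$, so $\Theta(z)>0$ and (11) holds.

Suppose now that the $N$th call is made, and consider $C$ and $\Theta$ just after it. We have $N\ge\frac52m\ln(6S/\delta)$ and $-\ln(1-1/e)>\frac25$. Therefore
$$Z(C,\Theta)\le(1-1/e)^N\delta^{-m}\operatorname{vol}C_0\le(6S)^{-m}\operatorname{vol}C_0.$$
Jensen's inequality on $C^\circ$ gives
$$Z(C,\Theta)\ge\tfrac13\operatorname{vol}(C_0)\,\Theta(0,0,\tfrac32S)^{-m}.$$
Since $m\ge4$, these two bounds imply $\Theta(0,0,\frac32S)\ge6S\cdot3^{-1/4}\ge\frac92S$.

Let $D(u')=\sum t\langle y-u',h\rangle$ and $\tau=\sum t\le1$, both summed over the pieces recorded so far. Then
$$\Theta(u',0,s')=\delta+D(u')+\tau s'.$$
The bound just proved gives $D(0)\ge3S-1$. Positivity of $\Theta$ at $(2u,0,S)\in C^\circ$ gives $D(2u)\ge-S-1$. Since $D$ is affine, $D(u)\ge S-1\ge2$.

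Every later piece has $y=\Pi_B(b^k)$, and hence $\langle y-u,h\rangle\ge0$. The remaining terms of (9) satisfy $-\langle y,v\rangle+s\ge-2$ for every piece, and the pieces have total weight 1. The sum over all pieces is therefore nonnegative, which proves (11). ∎

### B. Proof of Lemma 2

**(a)** By construction, $Px^k=2Ry^k$ and $g^k=GP^Th^k$. Let $\bar y=\sum_kw_ky^k\in B$ and $u=Px/(2R)$. Choose
$$v\in\partial\psi(\bar y),\qquad s=\psi(u)-\psi(\bar y)+\langle v,\bar y\rangle.$$
Then $\|u\|\le\frac12$, $\|v\|\le1$ and $-\frac12\le\langle v,u\rangle\le s\le\frac52$.

For $p\in\partial\psi(a)$, add the inequalities
$$\psi(u)\ge\psi(a)+\langle p,u-a\rangle,\qquad\psi(a)\ge\psi(\bar y)+\langle v,a-\bar y\rangle.$$
This gives $\theta_{a,p}(u,v,s)\ge0$. Theorem 1 now yields
$$\sum_kw_k\langle y^k-u,h^k\rangle+\psi(u)-\psi(\bar y)\ge-\delta.$$
Multiplying by $2RG$ proves (a).

**(b)** The map $A$ is the gradient of a 1-smooth convex function, and $A(0)=0$. By cocoercivity [20, Theorem 2.1.5], any two pairs $(a,p)$ and $(a',p')$ of the form $(e-A(e),A(e))$ satisfy $\langle a-a',p-p'\rangle\ge0$. Comparing with $(0,0)$ gives $\|a\|^2+\|p\|^2\le\|e\|^2$.

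At $e=\bar u+\bar v$ we thus have $\|a\|,\|p\|\le2$ and $\langle a-\bar u,p-\bar v\rangle=-\|a-\bar u\|^2$. So (8) holds with $M=2$.

Let $(u,v)$ be the pair associated with $e=Px^\star/(2R)$, and let $s=\langle u,v\rangle$. Then $\|u\|,\|v\|\le\frac12$, and monotonicity shows that $(u,v,s)$ satisfies every cut. Theorem 1 gives
$$\sum_kw_k\langle y^k-u,h^k-v\rangle\ge-\delta.\tag{15}$$
By construction, $Px^k=2R(y^k+h^k)$ and $g^k=\mu x^k+P^T(\eta+2RLh^k)$. Write
$$\Delta x=x^k-x^\star,\qquad\Delta g=g^k-g^\star,\qquad\Delta p=\Delta g-\mu\Delta x=2RLP^T(h^k-v).$$
Then
$$4LR^2\langle y^k-u,h^k-v\rangle=\langle\Delta g,\Delta x\rangle-\mu\|\Delta x\|^2-\tfrac1L\|\Delta p\|^2.$$
Since $\mu\le L$, we also have $\frac1{4L}\|\Delta g\|^2\le\frac1{2L}\|\Delta p\|^2+\frac\mu2\|\Delta x\|^2$. Substituting both relations into (15) proves (b).

**(c)** On the interval of iteration $k$, let $g(t)=(c^k-x(t))/\alpha$. The map $x'\mapsto\langle c^k-x',x'-x\rangle$ is concave, so
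$$\int_0^1\langle g(t),x(t)-x\rangle\,dt\le\sum_kw_k\langle g^k,x^k-x\rangle.\tag{16}$$
On block $j$ we have $g(t)=p_j+\frac\beta{\ell_j}(x(t)-\xi_{j-1})$. Let $d_j=\|\xi_j-\xi_{j-1}\|$. Jensen's inequality for the convex map $x'\mapsto\langle x'-\xi_{j-1},x'-x\rangle$ gives
$$\int_{\tau_{j-1}}^{\tau_j}\langle g(t),x(t)-x\rangle\,dt\ge\ell_j\langle p_j,\xi_j-x\rangle+\frac\beta2\big(d_j^2+\|\xi_j-x\|^2-\|\xi_{j-1}-x\|^2\big).\tag{17}$$

Let $\hat x_j$ be the mean of $x(t)$ on $[0,\tau_j]$, with $\hat x_0=x^0$. Then $\|\hat x_j-\zeta_j\|=\ell_jd_j/\tau_j$. Bound $f(\hat x_j)$ by the linearization at $\zeta_j$ plus its remainder, and use that this linearization lies below $f$. We obtain
$$\tau_jf(\hat x_j)\le\tau_{j-1}f(\hat x_{j-1})+\ell_jf(x)+\ell_j\langle p_j,\xi_j-x\rangle+\nu_j,\tag{18}$$
where $\nu_j=2G\ell_jd_j$ in the Lipschitz case and $\nu_j=L\ell_j^2d_j^2/(2\tau_j)$ in the smooth case.

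Sum (18) over $j$ and use (16) and (17). Since $\hat x_{N_s}=\bar x$, it remains to bound $\sum_j(\nu_j-\frac\beta2d_j^2)$.

- In the Lipschitz case it is at most $\sum_j2G^2\ell_j^2/\beta\le4G^2/(\beta N_s)$, because $\ell_j\le2/N_s$ and $\sum_j\ell_j=1$.
- In the smooth case it is nonpositive, because $\ell_j^2/\tau_j\le4/N_s^2\le\beta/L$. ∎

### C. Proof of Theorem 3

Let $\mathbf g^\star=\nabla f(\mathbf x^\star)$ and $\mathbf q^\star=-\mathbf g^\star\in\mathcal Q$. Consider stage $j$, with iterates numbered $0,\dots,T$. Define
$$U_j=\mu\|\mathbf x^0-\mathbf x^\star\|^2+\tfrac1L\|\mathbf q^0-\mathbf q^\star\|^2.$$
Then $U_{j+1}$ is the same expression evaluated at $(\bar{\mathbf x},\bar{\mathbf q})$. Write $V_k=V_k(\mathbf q^\star)$. The choices of $\alpha$ and $T$ give
$$V_0\le\tfrac12\sqrt{\kappa\chi}\,U_j,\qquad\alpha LT\ge1.$$
For each agent, put
$$Q_{ij}=\frac\mu2\|\bar x_i-x^\star\|^2+\frac1{4L_i}\|\bar g_i-g_i^\star\|^2,\qquad E_{ij}=\frac1T\sum_{k=1}^T\langle g_i^k-g_i^\star,x_i^k-x^\star\rangle.$$

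*Progress of one stage.* Averaging (5) gives
$$\bar{\mathbf q}-\mathbf q^\star=-(\bar{\mathbf g}-\mathbf g^\star)+\frac{\tilde W(\mathbf x^0-\mathbf x^T)}{\alpha T}.$$
Since $\tilde W^2\preceq\tilde W$, we have $\|\tilde W(\mathbf x^0-\mathbf x^T)\|^2\le4\alpha(V_0+V_T)$. Hence
$$U_{j+1}\le\mu\|\bar{\mathbf x}-\mathbf x^\star\|^2+\frac2L\|\bar{\mathbf g}-\mathbf g^\star\|^2+\frac{8(V_0+V_T)}{\alpha LT^2}\le8\sum_iQ_{ij}+\frac{8(V_0+V_T)}T.$$
By (6), $V_T/T\le V_0/T-\sum_iE_{ij}$. Also $16V_0/T\le U_j/4$. Therefore
$$U_{j+1}\le\tfrac14U_j+8\sum_i(Q_{ij}-E_{ij}).\tag{19}$$

*Sliding agents.* Put $\Delta=\bar g_i-g_i^\star$, and apply Lemma 2(c) at $x=x^\star+\Delta/L_i$. Let $D_i(x')=f_i(x')-f_i(x^\star)-\langle g_i^\star,x'-x^\star\rangle$. Then
$$
\begin{aligned}
E_{ij}&\ge D_i(\bar x_i)-D_i(x)+\frac{\|\Delta\|^2}{L_i}-\frac\beta2\|x-x_i^0\|^2\\
&\ge\frac\mu2\|\bar x_i-x^\star\|^2+\Big(\frac1{2L_i}-\frac\beta{L_i^2}\Big)\|\Delta\|^2-\beta\|x_i^0-x^\star\|^2.
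\end{aligned}
$$
Since $\beta=\mu/32\le L_i/4$, this gives $Q_{ij}-E_{ij}\le\frac\mu{32}\|x_i^0-x^\star\|^2$. The sliding agents together contribute at most $U_j/4$ to the last term of (19).

*Centroid agents.* Let $\mathcal C$ be the set of these agents. For $i\in\mathcal C$, Lemma 2(b) and Jensen's inequality within each stage give
$$\sum_{j=0}^{J-1}2^j(Q_{ij}-E_{ij})\le(2^J-1)\,4L_iR^2\delta_i\le2^J\,\frac{\mu R^2\varepsilon}{32}.\tag{20}$$

*Combining the stages.* Inequality (19) has become
$$U_{j+1}\le\tfrac12U_j+8\sum_{i\in\mathcal C}(Q_{ij}-E_{ij}).$$
Unroll this recursion. By (13), $U_0\le n\mu R^2$. Together with (20), this gives
$$U_J\le2^{-J}U_0+16\cdot2^{-J}\sum_{i\in\mathcal C}\sum_{j=0}^{J-1}2^j(Q_{ij}-E_{ij})\le\frac{n\mu R^2\varepsilon}2+\frac{n\mu R^2\varepsilon}2.$$
Since $\mu\|\bar{\mathbf x}-\mathbf x^\star\|^2\le U_J$, the accuracy claim follows.

The method uses $JT$ exchanges. A sliding agent makes $J\lceil\sqrt{128\kappa_i}\rceil$ calls. By (10) with $M=2$, a centroid agent makes at most $1+\lceil5(r_i+1)\ln(9216\kappa_i/\varepsilon)\rceil$ calls. ∎
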